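# A Genus-Free Weil Bound and the Coherence of Matrices from Traces of Algebraic Geometric Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace of an algebraic geometric code yields a deterministic sensing matrix whose inner products are character sums over a curve. The classical estimate for these sums grows with the genus, and it is vacuous on the maximal curves of large genus that motivate the construction. We prove an estimate in which the genus does not appear. Take $m$ rational points of a curve over $\mathbb F_q$ and a further rational point $P_\infty$. Let $f$ be a polynomial in functions whose only pole is $P_\infty$, of order at most $\rho$, and let each monomial of $f$ have pole order at most $t$. Unless the trace of $f$ is constant on the $m$ points, its additive character sum satisfies
$$|S(f)|^2\le (qt-m)\big(t+(q-1)\rho-m\big).$$
We also prove a multiplicative analogue. On the line, the inequality is Weil's bound. On the Hermitian curve, it shows that the matrix of the complete one-point trace code has coherence $\mu\le\sqrt{\delta(1+\delta)}$, where $\delta=(t-\sqrt q)/q\ge 0$. We prove that $\mu\ge\sqrt\delta$ whenever $1/\delta$ is the size of a subfield of $\mathbb F_q$, provided that the characteristic or the degree over that subfield is odd. In particular, a bound $O(t\sqrt q)$, sought in recent work on trace codes, is false in every characteristic.

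**Keywords:** Algebraic geometric code, character sum, coherence, Hermitian curve, Hodge index theorem, trace code.

## 1. Introduction

Compressed sensing recovers a sparse vector $\mathbf x$ from the measurements $\mathbf{\Phi x}$, where $\mathbf\Phi$ is an $m\times n$ matrix with $m<n$. Recovery guarantees for deterministic matrices usually come from the coherence $\mu(\mathbf\Phi)$, the largest modulus of an inner product between two distinct normalized columns. When $n\gg m$, the Welch bound prevents the coherence from falling much below $1/\sqrt m$.

Abin, Shahrivari and Amini [1] proposed to build such matrices from curves with many rational points. They take a one-point algebraic geometric (AG) code over $\mathbb F_q$, apply the trace to the prime field $\mathbb F_p$, and exponentiate the resulting words as in [2]. Up to the factor $1/m$, the inner products are then the sums
$$S(f)=\sum_{i=1}^m \exp\!\big(2\pi \mathrm j\,\mathrm{Tr}f(P_i)/p\big),\qquad f\in\mathcal L(tP_\infty).$$
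Their analysis applies the Hasse–Weil–Serre bound to Artin–Schreier covers of the curve. For a curve of genus $g$, with all rational points other than $P_\infty$ in use, the corresponding estimate for a nondegenerate $f$ is Bombieri's [3]:
$$|S(f)|\le (t+2g-1)\sqrt q. \tag{1}$$
This is effective when the field is large compared with the genus, but then the curve has about as many points as a line. The Hermitian curve has $m=q^{3/2}$ such points, and there the right side of (1) is at least $m-\sqrt q$ for every nonconstant $f$. Thus (1) says nothing about the Hermitian matrices simulated in [1].

Character sums on curves of large genus have recently been studied in connection with small-bias codes. Kopparty, Ta-Shma and Yakirevitch [4] used Stepanov's method on the Hermitian curve. They proved $|S(f)|/m=O(t/q^{3/4})$ for $p=2$ and odd pole order, and they also obtained multiplicative estimates. Cohen, Doron, Goldgraber and Manket [5] proved
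$$|S(f)|=O\big(p^3\sqrt{tg}\,\sqrt q\big) \tag{2}$$
under technical conditions on the curve and on $f$; they also review an earlier result of Vlăduţ. The estimate (2) is useful only when $t$ is a small fraction of $g$, and it is vacuous in the case $q=p^2$ simulated in [1]. The authors of [5] present it as a step toward a bound depending only on the ramification of the cover, such as $O(t\sqrt q)$. Whether such a bound holds, and hence how biased these codes really are, was left open.

We prove the following results.

* **A bound for arbitrary curves (Theorems 1 and 2).** It involves only $q$, $m$, the pole order $t$, and the pole orders of the functions from which $f$ is built. It has no dependence on $p$, and it excludes only those $f$ for which all terms of the sum are equal. It is useful when $m$ is close to the largest value that those pole orders permit.
* **The complete Hermitian trace code (Example 2).** With $\delta=(t-\sqrt q)/q$, the coherence satisfies $\mu^2\le\delta(1+\delta)$. This is nontrivial for $0\le\delta\le0.618$, which includes pole orders above the genus.
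* **A matching lower bound (Theorem 4).** If $q=\kappa^\ell$ with $p$ or $\ell$ odd, then $\mu^2\ge\delta$ at $\delta=1/\kappa$. So both the square root and the leading constant are optimal, and the bound $O(t\sqrt q)$ fails.

These results describe the trace construction itself. They do not give better parameters than concatenated codes [6], and they do not settle the question, raised in [4, 5], of whether traces of AG codes on optimal towers are asymptotically good.

### 1.1. Road-map

A classical proof of Weil's bound applies the Hodge index theorem to the diagonal and the graph of Frobenius on the square of a curve [7, Ex. V.1.10]. We use it as a Cauchy–Schwarz inequality, in the spirit of Hallouin and Perret [8]. In that proof both vectors have squared length proportional to the genus.

We change the surface. Each point $P$ is joined to its Frobenius image by a straight chord, and these chords form a ruled surface. The two endpoints of the chord sweep out curves $\Delta$ and $\Gamma$, which cross at the evaluation points. The function $f$ defines a cyclic cover of the surface that splits over both curves. We obtain two divisor classes whose pairing is essentially $S(f)$, and whose lengths are controlled by pole orders alone.

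On the Hermitian curve the chord is the tangent line. This is the Frobenius nonclassicality studied in [9, 10], and it explains why the method works so well there. Our lower bound uses quadratic forms, a standard source of extremal words in trace codes [11].

### 1.2. Outline

Section 2 fixes the notation and recalls the matrix design. Section 3 states the general bounds and applies them to several families of curves. Section 4 proves sharpness. The appendices contain the proofs of Theorems 1 and 2.

## 2. Preliminaries

Let $q$ be a power of the prime $p$, and let $\mathcal X$ be a smooth, projective, geometrically irreducible curve over $\mathbb F_q$. Fix distinct rational points $P_\infty,P_1,\dots,P_m$. The points $P_i$ need not exhaust the remaining rational points.

Let $R$ be the ring of functions in $\mathbb F_q(\mathcal X)$ that are regular outside $P_\infty$. For $u\in R$ put $\deg u=-\nu_{P_\infty}(u)$, with $\deg 0=-\infty$. Then $\mathcal L(tP_\infty)=\{u\in R:\deg u\le t\}$.

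For positive integers $\rho$ and $t$, let $\mathcal L_\rho(t)$ be the $\mathbb F_q$-span of the products $u_1\cdots u_k$ of nonzero elements of $R$ with
$$\deg u_i\le\rho\ \text{ for all } i,\qquad \deg u_1+\dots+\deg u_k\le t. \tag{3}$$
If the Weierstrass semigroup of $P_\infty$ is generated by integers not exceeding $\rho$, then
$$\mathcal L_\rho(t)=\mathcal L(tP_\infty). \tag{4}$$
Indeed, the leading term of any nonzero $f\in\mathcal L(tP_\infty)$ can be cancelled by a scalar multiple of such a product, and (4) follows by induction on $\deg f$.

Fix an expression of $f\in\mathcal L_\rho(t)$ as a linear combination of products satisfying (3). Replace every factor $u$ by $u+s(u^q-u)$, where $s$ is a variable, and subtract $f$. We call the result $F(s)\in R[s]$ a *chord polynomial* of $f$. The coefficients of the linear combination lie in $\mathbb F_q$, so
$$F(0)=0,\qquad F(1)=f^q-f. \tag{5}$$

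Finally, let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_p$ be the trace, and put $\psi(a)=\exp(2\pi\mathrm j\,\mathrm{Tr}(a)/p)$. The *trace word* of $f$ is $(\mathrm{Tr}f(P_i))_{i\le m}$, and $S(f)=\sum_i\psi(f(P_i))$.

### 2.1. Matrix Design

**Design 1** ([1, 2]). Let $V\subseteq R$ be a finite-dimensional $\mathbb F_q$-subspace containing the constants, and let $\mathrm{Tr}(V)$ be the code of its trace words. Identify two words when they differ by a constant word. For each class, choose a representing function $f$ and form the column $m^{-1/2}(\psi(f(P_i)))_{i\le m}$. These columns make up the matrix $\mathbf\Phi(V)$.

By linearity,
$$\mu(\mathbf\Phi(V))=\frac1m\max\big\{|S(f)|: f\in V \text{ has a nonconstant trace word}\big\}. \tag{6}$$

## 3. Main Contribution

**Theorem 1.** *Let $f\in\mathcal L_\rho(t)$ have a nonconstant trace word. Then*
$$|S(f)|^2\le (qt-m)\big(t+(q-1)\rho-m\big). \tag{7}$$
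*The inequality also holds, with no assumption on the trace word, if $f$ has a nonzero chord polynomial whose degree in $s$ is prime to $p$.*

**Theorem 2.** *Let $\chi$ be a multiplicative character of $\mathbb F_q$. Let $f\in\mathcal L_\rho(t)$ be nonzero at $P_1,\dots,P_m$, and suppose that the values $\chi(f(P_i))$ are not all equal. Then*
$$\Big|\sum_{i=1}^m\chi(f(P_i))\Big|^2\le (qt-m)\big(t+(q-1)\rho-m\big).$$

Both theorems are proved in Appendix C. For Design 1 they have the following consequence.

**Theorem 3.** *Let $V\subseteq\mathcal L_\rho(t)$ contain the constants and a function with nonconstant trace word. Let $M$ be the square root of the right side of (7). Then*
$$\mu(\mathbf\Phi(V))\le \frac Mm,\qquad d_{\min}(\mathrm{Tr}(V))\ge\Big(1-\frac1p\Big)(m-M).$$

*Proof.* The first claim follows from (6) and (7). The trace word of $f$ has $\frac1p\sum_{a\in\mathbb F_p}S(af)$ zero entries. If the word is nonconstant, this number is at most $(m+(p-1)M)/p$. A nonzero constant word has weight $m$. □

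**Remark 1.** A function of degree $\rho$ takes each value at most $\rho$ times, so its existence forces $m\le q\rho$. The term $(q-1)\rho-m$ in (7) essentially measures the shortfall from this maximum. In Examples 1–3 it equals $2g-1$. In those cases, (7) implies that $|S(f)|$ is at most the geometric mean of $t\sqrt q$ and the right side of (1).

### 3.1. Examples

In each example we use all rational points other than $P_\infty$, unless stated otherwise.

#### Genus Zero Curves

**Example 1.** On the projective line, $\rho=1$ and $m=q$. Then (7) reads $|S(f)|\le(t-1)\sqrt q$, which is Weil's bound.

#### Hermitian Curves

**Example 2.** Let $q=r^2$, and let $\mathcal X$ be the curve $y^r+y=x^{r+1}$. It has genus $(q-r)/2$. There are $r$ rational points above each $x\in\mathbb F_q$, so $m=r^3$. The Weierstrass semigroup is generated by $\deg x=r$ and $\deg y=r+1$ [12, Section 6.4]. Hence (4) holds with $\rho=r+1$.

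For $t\ge r$, write $\mathbf\Phi_t=\mathbf\Phi(\mathcal L(tP_\infty))$ and $\delta=(t-r)/q$. The right side of (7) is $q(t-r)(t+q-r-1)$, and $m^2=q^3$. Therefore
$$\mu(\mathbf\Phi_t)\le\sqrt{\delta(1+\delta)}. \tag{8}$$
The bound is below $1$ when $\delta<(\sqrt5-1)/2$. This covers both Hermitian parameter choices simulated in [1], namely $(r,t)=(3,7)$ and $(5,20)$.

In this range we can also bound the number of columns. Put $D=\lfloor t/(r+1)\rfloor$, and consider the monomials $x^iy^j$ with $i+j\le D$ and $p\nmid i+j$. There are at least $D^2/4$ of them. Let $f=\sum a_{ij}x^iy^j$ be a nontrivial combination, of total degree $d$. Since $y^q-y=x^r(x^q-x)$, the coefficient of $s^d$ in its chord polynomial is
$$(x^q-x)^d\sum_{i+j=d}a_{ij}x^{rj}\ne0 .$$
As $p\nmid d$, the last sentence of Theorem 1 gives $|S(f)|<m$. So the trace word of $f$ is nonconstant, and $\mathbf\Phi_t$ has at least $q^{D^2/4}$ columns.

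For a multiplicative character, discard the at most $t$ zeros of $f$. Theorem 2 then gives
$$\Big|\sum\chi(f(P))\Big|^2\le qt(q+2t)$$
for every $f\in\mathcal L(tP_\infty)$ such that $\chi(f)$ is nonconstant on the remaining points. In [4, 5], estimates of this order require arithmetic conditions on $\deg f$.

#### Norm-Trace and Suzuki Curves

**Example 3.** For $q=r^e$, the norm-trace curve has $m=qr^{e-1}$, and its semigroup is generated by $r^{e-1}$ and $(q-1)/(r-1)$ [13]. For $q=2q_0^2$, the Suzuki curve has $m=q^2$, and its semigroup is generated by $q$, $q+q_0$, $q+2q_0$ and $q+2q_0+1$ [14]. In both cases we take $\rho$ to be the largest generator. Then (4) holds and $(q-1)\rho-m=2g-1$. The resulting bounds are listed in Table 1.

#### Hermitian Towers

**Example 4.** Let $q=r^2$, and consider the curve $x_{i+1}^r+x_{i+1}=x_i^{r+1}$, $1\le i<\ell$. It has $m=r^{\ell+1}$ and $\deg x_i=r^{\ell-i}(r+1)^{i-1}$ [15]. Let $V$ consist of the polynomials in $x_1,\dots,x_\ell$ of total degree at most $d$, where $1\le d,\ell\le r$. Taking $\rho=(r+1)^{\ell-1}$ and $t=d\rho$ gives
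$$\mu(\mathbf\Phi(V))^2\le d\Big(1+\frac1r\Big)^{\ell-1}\Big(\Big(1+\frac1r\Big)^{\ell}-1\Big)\le\frac{5d\ell}{r}.$$

**Table 1:** Bounds for $f\in\mathcal L(tP_\infty)$ with nonconstant trace word.

| Curve | $q$ | $m$ | Upper bound on $\lvert S(f)\rvert^2$ |
|---|---|---|---|
| Line | any | $q$ | $q(t-1)^2$ |
| Hermitian | $r^2$ | $r^3$ | $q(t-r)(t+2g-1)$ |
| Norm-trace | $r^e$ | $r^{2e-1}$ | $q(t-r^{e-1})(t+2g-1)$ |
| Suzuki | $2q_0^2$ | $q^2$ | $q(t-q)(t+2g-1)$ |

## 4. Sharpness Results

We keep the notation of Example 2. At the rational points, a trace of the norm $x^{r+1}$ can be rewritten as a trace of $y$, which has a far smaller pole. This places quadratic forms of very low rank in the trace code.

**Theorem 4.** *Let $q=r^2=\kappa^\ell$, where $\kappa$ is a power of $p$, and suppose that $p$ or $\ell$ is odd. For $t=r+q/\kappa$,*
$$\frac1{\sqrt\kappa}\le\mu(\mathbf\Phi_t)\le\frac1{\sqrt\kappa}\sqrt{1+\frac1\kappa}.$$

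*Proof.* The upper bound is (8). For the lower bound, it suffices to find $f\in\mathcal L(tP_\infty)$ with $|S(f)|=m/\sqrt\kappa$, because such an $f$ has a nonconstant trace word.

Let $T$ be the trace from $\mathbb F_q$ to $\mathbb F_\kappa$. At a rational point $(x,y)$ put $w=T(x)$. Each value of $w$ in $\mathbb F_\kappa$ occurs at exactly $m/\kappa$ points.

*Case 1: $\ell$ is even, so that $p$ is odd.* We have
$$w^2=T(xw)=\sum_{i=0}^{\ell-1}T\big(x^{1+\kappa^i}\big).$$
Since $T$ is invariant under $\kappa$-th powers, the terms with indices $i$ and $\ell-i$ agree. As $r=\kappa^{\ell/2}$, the middle term is $T(x^{1+r})=T(y+y^r)=2T(y)$. Hence $w^2=T(f)$ at every rational point, where
$$f=x^2+2\sum_{0<i<\ell/2}x^{1+\kappa^i}+2y .$$
This function has degree $r(1+r/\kappa)=t$. The sum $S(f)$ is $m/\kappa$ times a quadratic Gauss sum over $\mathbb F_\kappa$, so $|S(f)|=m/\sqrt\kappa$.

*Case 2: $\ell$ is odd.* Now $\kappa=Q^2$ for a power $Q$ of $p$, and $r=Q^\ell$. Let $T'=T+T^Q$ be the trace from $\mathbb F_q$ to $\mathbb F_Q$. We have
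$$w^{Q+1}=T(xw^Q)=\sum_{\substack{0<j<2\ell\\ j\text{ odd}}}a_j,\qquad a_j=T\big(x^{1+Q^j}\big).$$
For odd $j$ we have $a_{2\ell-j}=a_j^Q$, so $a_j+a_{2\ell-j}=T'(x^{1+Q^j})$. The middle term is $a_\ell=T(y+y^r)=T'(y)$. Hence $w^{Q+1}=T'(f)$, where
$$f=y+\sum_{\substack{0<j<\ell\\ j\text{ odd}}}x^{1+Q^j}.$$
The degree of $f$ is $r+1$ if $\ell=1$ and $r(1+Q^{\ell-2})$ otherwise. In both cases it equals $t$.

The norm $w\mapsto w^{Q+1}$ takes each nonzero value of $\mathbb F_Q$ exactly $Q+1$ times. Therefore
$$S(f)=\frac m\kappa\big(1-(Q+1)\big)=-\frac m{\sqrt\kappa}.\qquad\square$$

**Corollary 1.** *Fix any prime $p$. There is no constant $C$ such that $|S(f)|\le Ct\sqrt q$ for all Hermitian curves of characteristic $p$, all $t$, and all $f\in\mathcal L(tP_\infty)$ with nonconstant trace word. Moreover, if $p$ is odd and $t\ge2r$, then $\mu(\mathbf\Phi_t)\ge m^{-1/6}$.*

*Proof.* Take $\ell=3$ in Theorem 4. Then $\kappa\le r$, so $t\le2q/\kappa$ and
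$$\frac{|S(f)|}{t\sqrt q}\ge\frac{\sqrt\kappa}{2}=\frac{q^{1/6}}2 .$$
This is unbounded as $\kappa$ runs through the even powers of $p$. For the second claim, take $\kappa=r$ and note that (6) is nondecreasing in $t$. □

Thus, for odd $p$ and $t\ge 2r$, the coherence of $\mathbf\Phi_t$ exceeds the Welch bound by a factor of at least $m^{1/3}$. The logarithmic gap obtained in [1] over large extension fields does not persist over $\mathbb F_{r^2}$.

**Remark 2.** The functions in Theorem 4 attain the inequality behind Theorem 1 exactly. Let $r<t\le q+r$, and let $f=f_0(x)+by$, where $f_0$ is a polynomial of degree at most $t/r$. The coefficient of $s^j$ in its chord polynomial has degree at most $q+jqr$. Proposition 1 below, with $A=qt$, $B=q$ and $\lambda=qr$, gives $|S(f)|^2\le\delta m^2$ when the trace word is nonconstant. For the parameters of Theorem 4, the matrix built from these functions therefore has coherence exactly $1/\sqrt\kappa$.

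## 5. Conclusion

Working on the surface of Frobenius chords, instead of the square of the curve, gives a bound on character sums in terms of pole orders and the number of points. It applies to the complete one-point trace codes of the Hermitian, norm-trace and Suzuki curves. For the Hermitian parameters in Theorem 4, it determines the coherence up to a factor $\sqrt{1+1/\kappa}$. We do not know whether the factor $1+\delta$ in (8) can be removed in general.

## Appendix A. Intersection Numbers on Normal Surfaces

All surfaces below are defined over $k=\overline{\mathbb F}_q$.

Let $Z$ be a normal projective surface. Mumford's intersection number of two Weil divisors on $Z$ is computed on a resolution. Each strict transform is first corrected by a rational combination of exceptional curves, so that it becomes orthogonal to all of them ([16], [17, Example 8.3.11]). Let $\varphi:Z\to Y$ be a finite surjective map onto a smooth projective surface. We use four standard properties.

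* **(I1)** The pairing is symmetric, bilinear and invariant under automorphisms. Principal divisors pair to zero with every divisor.
* **(I2)** Distinct irreducible curves have a nonnegative intersection number. If they meet only at smooth points of $Z$, it is the usual one.
* **(I3)** $\varphi^*B\cdot E=B\cdot\varphi_*E$ for divisors $B$ on $Y$ and $E$ on $Z$.
* **(I4)** If $H$ is ample on $Y$, and $E$ is a real divisor with $E\cdot\varphi^*H=0$, then $E^2\le0$.

Property (I4) is the Hodge index theorem [7, Theorem V.1.9] on the resolution, where the pullback of $H$ has positive square.

## Appendix B. Extension Surfaces

Let $Y$ be a smooth projective surface. Let $\Delta,\Gamma\subset Y$ be smooth irreducible curves that meet transversally at $y_1,\dots,y_m$ and nowhere else. Let $\varphi:Z\to Y$ be the normalization of $Y$ in a cyclic Galois extension of $k(Y)$, with group $\mathcal G$ of order $e$. Assume that $\varphi$ is étale above each $y_i$, and that each $C\in\{\Delta,\Gamma\}$ has the following two properties.

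* **(a)** $\varphi^*C=\sum_{\sigma\in\mathcal G}\sigma\widetilde C$, where the $e$ irreducible curves $\sigma\widetilde C$ are distinct.
* **(b)** Some nonzero $w_C\in k(Z)$ vanishes along $\widetilde C$ and has order zero along $\sigma\widetilde C$ for $\sigma\neq 1$. Its polar divisor is $\varphi^*B_C$, where $B_C$ is a $\mathbb Q$-divisor with $B_C\cdot C\le b_C/e$.

Each $\sigma\widetilde C$ maps isomorphically onto $C$. Since $\varphi$ is étale above $y_i$, exactly one of these curves passes through each of the $e$ points above $y_i$. So there is a unique $\sigma_i\in\mathcal G$ such that $\widetilde\Delta$ meets $\sigma_i\widetilde\Gamma$ above $y_i$, and this intersection is transversal.

**Lemma 1.** *For every nontrivial complex character $\eta$ of $\mathcal G$,*
$$\Big|\sum_{i=1}^m\eta(\sigma_i)\Big|^2\le(b_\Delta-\Delta^2)(b_\Gamma-\Gamma^2).$$

*Proof.* Fix an ample divisor $H$ on $Y$. By (I4), the Hermitian form $\langle E,E'\rangle=-\frac1e\,E\cdot\overline{E'}$ is positive semidefinite on the complex divisors orthogonal to $\varphi^*H$. Put
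$$C_\eta=\sum_\sigma\eta(\sigma)\,\sigma\widetilde C .$$
By (I3), $C_\eta\cdot\varphi^*H=(C\cdot H)\sum_\sigma\eta(\sigma)=0$.

Let $x_\sigma=\widetilde C\cdot\sigma\widetilde C$. By (a) and (I3), $\sum_\sigma x_\sigma=C^2$. For $\sigma\ne1$, the zero divisor $(w_C)_0$ contains $\widetilde C$ but not $\sigma\widetilde C$. Properties (I1)–(I3) then give
$$x_\sigma\le (w_C)_0\cdot\sigma\widetilde C=\varphi^*B_C\cdot\sigma\widetilde C=B_C\cdot C\le b_C/e .$$
Using invariance under $\mathcal G$ and the identity $\sum_{\sigma\neq1}(1-\mathrm{Re}\,\eta(\sigma))=e$, we obtain
$$\langle C_\eta,C_\eta\rangle=-\sum_\sigma \mathrm{Re}\,\eta(\sigma)\,x_\sigma=-C^2+\sum_{\sigma\ne1}\big(1-\mathrm{Re}\,\eta(\sigma)\big)x_\sigma\le b_C-C^2 .$$
On the other hand, (I2) gives $\widetilde\Delta\cdot\sigma\widetilde\Gamma=\#\{i:\sigma_i=\sigma\}$. Hence $\langle\Delta_\eta,\Gamma_\eta\rangle=-\sum_i\overline{\eta(\sigma_i)}$, and the Cauchy–Schwarz inequality finishes the proof. □

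## Appendix C. Proofs of Theorems 1 and 2

We first prove a more flexible form of Theorem 1.

**Proposition 1.** *Let $f\in R$ and $F=\sum_{j\ge1}c_js^j\in R[s]$. Let $A,B,\lambda$ be positive integers such that, for all $i$ and $j$,*
$$F(1)=f^q-f,\qquad \nu_{P_i}(c_j)\ge j,\qquad \deg c_j\le\min(A,\,B+j\lambda). \tag{C.1}$$
*Suppose that the trace word of $f$ is nonconstant, or that $F\neq0$ has degree prime to $p$. Then*
$$|S(f)|^2\le(A-m)(B+\lambda-m).$$

*Proof.* **Step 1: the surface.** Let $\pi_i$ be a local parameter at $P_i$. Let $Y_0\to\mathcal X$ be the $\mathbb P^1$-bundle whose fibre coordinate is $s$ away from $P_1,\dots,P_m$, and is $s_i=\pi_is$ near $P_i$. Let $\Delta$, $\Gamma$ and $\Sigma$ be the sections defined generically by $s=0$, $s=1$ and $s=\infty$.

Near $P_i$, the first two sections have equations $s_i=0$ and $s_i=\pi_i$. So they meet transversally at one point $y_i$ above each $P_i$, and nowhere else. Neither meets $\Sigma$. If $W$ is the sum of the fibres above $P_1,\dots,P_m$, then
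$$\mathrm{div}(s)=\Delta-\Sigma-W,\qquad \mathrm{div}(s-1)=\Gamma-\Sigma-W .$$
Hence $\Delta^2=\Gamma^2=m$ on $Y_0$.

Let $\pi$ be a local parameter at $P_\infty$. Blow up the point of $\Delta$ above $P_\infty$, and repeat with the strict transform until $\lambda$ blow-ups have been made. Call the result $Y$, and keep the names of the sections. The curve $\Gamma$ avoids all the centres, so on $Y$
$$\Delta^2=m-\lambda,\qquad\Gamma^2=m. \tag{C.2}$$
At the point of $\Delta$ above $P_\infty$, the functions $\pi$ and $s'=s/\pi^\lambda$ are local coordinates, and $\Delta$ is given by $s'=0$. At the point of $\Gamma$ above $P_\infty$, the functions $\pi$ and $s-1$ are local coordinates.

**Step 2: the poles.** Put $F_\Delta=F$ and $F_\Gamma=F-F(1)$, so that $F_C$ restricts to zero on $C$. Near $P_i$ we have $F=\sum_j(c_j/\pi_i^j)s_i^j$, which is regular off $\Sigma$ by (C.1). So the poles of $F_\Delta$ and $F_\Gamma$ lie on $\Sigma$ and above $P_\infty$.

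By (C.1), the functions
$$\pi^BF_\Delta=\sum_j\pi^{B+j\lambda}c_j\,(s')^j\qquad\text{and}\qquad\pi^AF_\Gamma=\sum_j\pi^Ac_j\,(s^j-1)$$
are regular at the points of $\Delta$ and $\Gamma$ above $P_\infty$, respectively. Their polar divisors therefore satisfy
$$(F_\Delta)_\infty\cdot\Delta\le B,\qquad (F_\Gamma)_\infty\cdot\Gamma\le A. \tag{C.3}$$

**Step 3: the cover.** Let $z^p-z=F$, and let $\varphi:Z\to Y$ be the normalization in $k(Y)(z)$. Its group $\mathcal G$ has order $e\in\{1,p\}$ and acts by translating $z$ by elements of $\mathbb F_p$. The map is étale wherever $F$ is regular, in particular above each $y_i$.

Put $h=f+f^p+\dots+f^{q/p}$. Then $h^p-h=F(1)$ and $h(P_i)=\mathrm{Tr}f(P_i)$. The functions $z_\Delta=z$ and $z_\Gamma=z-h$ satisfy $z_C^p-z_C=F_C$. So on each component of $\varphi^{-1}(C)$, the function $z_C$ is a constant in $\mathbb F_p$. Every nontrivial element of $\mathcal G$ changes this constant, which proves (a).

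Choose a component $\widetilde C$, and let $a_C$ be the value of $z_C$ on it. The value on $\sigma\widetilde C$ is then $a_C+\theta(\sigma)$, where $\theta:\mathcal G\to\mathbb F_p$ is an injective homomorphism. Evaluate $h=z_\Delta-z_\Gamma$ at the point above $y_i$ where $\widetilde\Delta$ meets $\sigma_i\widetilde\Gamma$. This gives
$$\mathrm{Tr}f(P_i)=a_\Delta-a_\Gamma-\theta(\sigma_i). \tag{C.4}$$

Suppose that $e=1$. Then (C.4) shows that the trace word is constant. Also $z\in k(Y)$, so if $F\ne0$, the pole order of $F=z^p-z$ along $\Sigma$ is divisible by $p$. This pole order is the degree of $F$ in $s$. Both alternatives in the hypothesis are thus contradicted, and so $e=p$.

Take $w_C=z_C-a_C$. The equation $z_C^p-z_C=F_C$ shows that its polar divisor is $\frac1p\varphi^*(F_C)_\infty$. By (C.3), property (b) holds with $b_\Delta=B$ and $b_\Gamma=A$.

Finally, let $\eta(\sigma)=\exp(-2\pi\mathrm j\,\theta(\sigma)/p)$. By (C.4), $|S(f)|=|\sum_i\eta(\sigma_i)|$. Lemma 1 and (C.2) complete the proof. □

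**Proof of Theorem 1.** Let $F=\sum_j c_js^j$ be a chord polynomial of $f$. Each term of $c_j$ arises from a product satisfying (3) by replacing exactly $j$ factors $u$ with $u^q-u$. Such a factor vanishes at every $P_i$, and its degree is at most
$$q\deg u\le\deg u+(q-1)\rho .$$
Together with (5), this gives (C.1) with $A=qt$, $B=t$ and $\lambda=(q-1)\rho$. Now apply Proposition 1. □

**Proof of Theorem 2.** Use the same $F$ and the surface $Y$ with $\lambda=(q-1)\rho$. Put $G=f+F$, and let
$$G_\Delta=G/f,\qquad G_\Gamma=G/f^q .$$
By (5), $G_C$ restricts to $1$ on $C$. Since $f(P_i)\ne0$, both functions are units at each $y_i$.

As in Step 2, the poles of $G$ lie on $\Sigma$ and above $P_\infty$. The functions $\pi^tG$ and $\pi^{qt}G$ are regular at the points of $\Delta$ and $\Gamma$ above $P_\infty$, respectively. The fibres above the zeros of $f$ contribute at most $\deg f$ to $(G_\Delta)_\infty\cdot\Delta$, and the point above $P_\infty$ contributes at most $t-\deg f$. For $\Gamma$, the corresponding contributions are at most $q\deg f$ and $qt-q\deg f$. Hence
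$$(G_\Delta)_\infty\cdot\Delta\le t,\qquad(G_\Gamma)_\infty\cdot\Gamma\le qt .$$

Let $N$ be the order of $\chi$. Choose $z$ with $z^N=G_\Delta$, and let $Z$ be the normalization of $Y$ in $k(Y)(z)$. This is a cyclic cover of some degree $e$ dividing $N$, and it is étale above each $y_i$.

Put $h=f^{(q-1)/N}$, $z_\Delta=z$ and $z_\Gamma=z/h$, so that $z_C^N=G_C$. On a component $\widetilde C$ of $\varphi^{-1}(C)$, the function $z_C$ is an $N$-th root of unity $a_C$. On $\sigma\widetilde C$ it is $a_C\theta(\sigma)$, where $\theta:\mathcal G\to k^*$ is an injective homomorphism. This proves (a).

The function $w_C=z_C-a_C$ has polar divisor $\frac1N\varphi^*(G_C)_\infty$. As $e\le N$, property (b) holds with $b_\Delta=t$ and $b_\Gamma=qt$ whenever $e>1$.

Evaluating $h=z_\Delta/z_\Gamma$ as in (C.4) gives
$$f(P_i)^{(q-1)/N}=a_\Delta a_\Gamma^{-1}\theta(\sigma_i)^{-1}.$$
Write $\chi(a)=\iota(a^{(q-1)/N})$, where $\iota$ is a faithful character of the $N$-th roots of unity in $\mathbb F_q$. Then $\chi(f(P_i))$ is a fixed root of unity times $\eta(\sigma_i)$, where $\eta(\sigma)=\iota(\theta(\sigma))^{-1}$. These values are not all equal, so $e>1$ and $\eta$ is nontrivial. Lemma 1 and (C.2) give the result. □
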